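# The Price of Offsets in Multi-class SVMs: a Square Root Law for the Margin Natarajan Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The offset of a bi-class support vector machine adds a logarithmic term to its metric entropy. The theory of the multi-class SVMs (M-SVMs) has treated the $Q$ offsets of a $Q$-category machine in the same way, as an additive cost. We show that their cost is multiplicative, and determine it up to logarithmic factors. For every kernel and every domain, offsets bounded by $\beta$ multiply the Natarajan dimension with margin $\epsilon$ by at most $\min(Q,\sqrt{\beta/\epsilon})$, up to a constant change of scale and logarithms that do not involve $Q$. There are kernels for which this factor is attained. Both statements extend to $r$ parametric terms per category, the factor becoming $\min(Q,(\beta/\epsilon)^{r/2})$. The upper bound holds for every bounded, symmetric and convex class of component functions. A polynomial gap persists for normalized kernels.

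**Key-words:** Multi-class SVMs, offsets, semiparametric models, margin Natarajan dimension, covering numbers

## 1 Introduction

The component functions of an M-SVM have the form $h_k=\langle w_k,\Phi(\cdot)\rangle+b_k$. For two categories, the role of the offset has been discussed in [12, 14], and its effect on the capacity is clear: the margin is linear in $h$, so the offset can be discretized separately. With more categories, the margin depends on which two scores are the highest, and the offsets take part in that selection.

The literature handles them in three ways. The first is to omit them [4, 11], or to add a constant to the kernel. This suffices for bounds that depend only on the radius of the data, but it does not compare the two machines built on a given kernel. The second is to decompose the model into its $Q$ components [9, 10], at the cost of a factor $Q$. The third is due to Guermeur, in the report that introduced the scale-sensitive Ψ-dimensions [6] (see also [7, 8]). Lemma 10 of [6] asserts that the offsets add at most $Q\ln(2\lceil\beta/\epsilon\rceil+1)$ to the metric entropy of the margins, when the scale is halved.

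We ask how much capacity the offsets can add to a given machine. The additive answer turns out to be false, and the correct answer is a factor

$$\min\left(Q,\sqrt{\beta/\epsilon}\right).$$

We construct a kernel that attains this factor, and we prove that no kernel exceeds it by more than logarithms. To our knowledge, the upper bound is the first such comparison that does not deteriorate with $Q$. It rests on the fact that adding $b_k$ to a score can be imitated by multiplying the score by a Gaussian function of $b_k$, and that about $\sqrt{\beta/\epsilon}$ Gaussian functions serve all the points of the domain. The argument also covers semiparametric machines [13], in which the constant function is replaced by $r$ fixed features.

Section 2 sets the framework, and Section 3 gives the lower bound. Section 4 shows how to eliminate the offsets, and Section 5 deduces the upper bound. Normalized kernels are treated in Section 6. Section 7 discusses the consequences for guaranteed risks, and Section 8 lists what remains open.

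## 2 Models with and without Offsets

Throughout, $Q\geq3$ and $[Q]=\{1,\dots,Q\}$. The letter $K$ denotes positive constants that depend at most on the integer $r$ of Definition 3 and may change from line to line.

### 2.1 Capacity measures

**Definition 1 (Margin operators [6])** *For $h:\mathcal X\to\mathbb R^Q$, let*

$$\Delta h_k=\frac12\Big(h_k-\max_{l\neq k}h_l\Big),\qquad M(h,x)=\max_k\Delta h_k(x).$$

*Let $\Delta^*h_k(x)$ equal $M(h,x)$ if $\Delta h_k(x)=M(h,x)$, and $-M(h,x)$ otherwise. The operators $\Delta_\gamma$ and $\Delta^*_\gamma$ are obtained by clipping the values to $[-\gamma,\gamma]$.*

These operators are unchanged when the same function is added to all the components. Moreover, $\Delta h_k+\Delta h_l\leq0$ for $k\neq l$.

**Definition 2 (Margin Natarajan dimension [6])** *A set $\{x_1,\dots,x_m\}$ is $\epsilon$-N-shattered by $\Delta\mathcal H$ if there are categories $k_i\neq l_i$ and real witnesses $v_i$ such that, for every $y\in\{-1,1\}^m$, some $h\in\mathcal H$ satisfies*

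$$\Delta h_{k_i}(x_i)-v_i\geq\epsilon\ \text{ if } y_i=1,\qquad \Delta h_{l_i}(x_i)+v_i\geq\epsilon\ \text{ if } y_i=-1. \tag{1}$$

*The supremum of the sizes of such sets is $\text{N-dim}(\Delta\mathcal H,\epsilon)$. When all the witnesses are required to be zero, we write $\text{N}_0\text{-dim}(\Delta\mathcal H,\epsilon)$.*

Clearly $\text{N}_0\text{-dim}\leq\text{N-dim}$. Each of our comparisons uses the two dimensions in the order that makes it strongest.

We write $\mathcal N^{(p)}(\epsilon,\mathcal F,m)$ for the supremum, over samples of $m$ points, of the least number of open $\epsilon$-balls centered in $\mathcal F$ that cover $\mathcal F$. The distance is the maximum over the sample and the components. When the witnesses are zero, two different vectors $y$ in (1) give functions $\Delta^*h$ at distance at least $2\epsilon$. Hence

$$\log_2\mathcal N^{(p)}(\epsilon,\Delta^*\mathcal H,m)\geq\min\big(m,\text{N}_0\text{-dim}(\Delta\mathcal H,\epsilon)\big). \tag{2}$$

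### 2.2 The two models

**Definition 3 (Models $\bar{\mathcal H}$ and $\mathcal H$)** *Let $\mathcal H_0$ be a nonempty, symmetric and convex class of functions from $\mathcal X$ into $[-\Lambda,\Lambda]$. Let $\varphi_1,\dots,\varphi_r$ be functions from $\mathcal X$ into $[-1,1]$, and let $\beta>0$. Set*

$$\bar{\mathcal H}=\Big\{\bar h:\ \tfrac12(\bar h_k-\bar h_l)\in\mathcal H_0\text{ for all }k,l\Big\},$$

$$\mathcal H=\Big\{\Big(\bar h_k+\sum_{s=1}^rb_{k,s}\varphi_s\Big)_{k\in[Q]}:\ \bar h\in\bar{\mathcal H},\ |b_{k,s}|\leq\beta\Big\}.$$

In the *kernel case*, $\mathcal H_0=\{\langle w,\Phi(\cdot)\rangle:\|w\|\leq\Lambda_w\}$, with $\|\Phi(x)\|\leq\Lambda_\Phi$ and $\Lambda=\Lambda_w\Lambda_\Phi$. If moreover $r=1$ and $\varphi_1=1$, then $\mathcal H$ and $\bar{\mathcal H}$ have the same margins as the M-SVMs with and without offsets of Section 6 in [6].

The following lemma will be used twice.

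**Lemma 1** *Suppose that $m\geq1$ points are $\epsilon$-N-shattered. There is a set $A\subset[Q]$ such that $k_i\in A$ and $l_i\notin A$ for at least $m/4$ of them. At such a point, if $h$ satisfies (1) with $y_i=1$ and $h'$ satisfies it with $y_i=-1$, then*

$$\Big(h_{k_i}(x_i)-\max_{k\in A}h'_k(x_i)\Big)+\Big(h'_{l_i}(x_i)-\max_{l\notin A}h_l(x_i)\Big)\geq4\epsilon. \tag{3}$$

**Proof** A uniformly random set $A$ retains each point with probability $1/4$. At a retained point, $h_{k_i}-\max_{l\notin A}h_l\geq2\epsilon+2v_i$ and $h'_{l_i}-\max_{k\in A}h'_k\geq2\epsilon-2v_i$. The sum of these two inequalities is (3). ∎

## 3 A Multiplicative Lower Bound

**Theorem 1** *Let $r\geq1$ and $0<32r\epsilon\leq\beta\leq\Lambda=\Lambda_w\Lambda_\Phi$. Set*

$$L=\min\left(\left\lfloor\frac Q2\right\rfloor,\ \left\lceil\Big(\frac{\beta}{32r\epsilon}\Big)^{r/2}\right\rceil\right).$$

*There are a finite domain, a kernel, features $\varphi_1=1,\varphi_2,\dots,\varphi_r$ and an integer $D$ such that*

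$$\text{N-dim}(\Delta\bar{\mathcal H},\epsilon')\leq D\quad\text{for every }\epsilon'>0,$$

*whereas*

$$\text{N}_0\text{-dim}(\Delta\mathcal H,\epsilon)= LD\geq\frac Q{68}\Big(\frac\Lambda\epsilon\Big)^2.$$

Thus the factor $L$ cannot be avoided by changing the scale, nor by adding a term $o(Q\Lambda^2/\epsilon^2)$. The proof uses tangent planes to a paraboloid, as in the classical lower bounds on the entropy of convex sets and functions [3, 5].

### 3.1 The domain

The grid of step $\sqrt{8r\epsilon/\beta}$ in $[1/2,1]^r$ has more than $\sqrt{\beta/(32r\epsilon)}$ points per axis. Let $T$ consist of $L$ of its points. Put

$$G=\left\lfloor\frac Q{2L}\right\rfloor,\qquad n=\left\lfloor\frac{\Lambda^2}{16\epsilon^2}\right\rfloor,\qquad D=Gn,\qquad \mathcal X=[G]\times[n]\times T.$$

Since $GL\geq Q/4$ and $n\geq\Lambda^2/(17\epsilon^2)$, the domain has $LD\geq Q\Lambda^2/(68\epsilon^2)$ points. With orthonormal vectors $u_i$ and $e_{i,j}$, define

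$$\Phi(i,j,t)=\frac{\Lambda_\Phi}{\sqrt2}\,t_1\,(u_i+e_{i,j}),\qquad \varphi_1=1,\qquad\varphi_s(i,j,t)=t_s\quad(2\leq s\leq r).$$

The set $\Phi(\mathcal X)$ lies on $D$ rays issuing from the origin.

### 3.2 Capacity without offsets

It suffices to show that $\Delta\bar{\mathcal H}$ cannot $\epsilon'$-N-shatter two points $x_1,x_2$ with $\Phi(x_2)=\tau\Phi(x_1)$ and $\tau>0$. Suppose that it does. For these points, $\Delta h(x_2)=\tau\Delta h(x_1)$. Exchanging $k_i$ and $l_i$ changes the sign of $v_i$, so we may assume $v_1,v_2\geq0$.

The vector $y=(1,1)$ gives positive margins to both $k_1$ and $k_2$, so $k_1=k_2=k$. The vector $y=(1,-1)$ gives

$$\tau v_1<\tau\Delta h_k(x_1)=\Delta h_k(x_2)\leq-\Delta h_{l_2}(x_2)<v_2.$$

In the same way, $y=(-1,1)$ gives $v_2<\tau v_1$, a contradiction.

### 3.3 Capacity with offsets

Let $y\in\{-1,1\}^{\mathcal X}$ and $a=\beta/(2r)$. Index $2GL$ of the categories by the triples $(i,p,\pm)$ with $i\in[G]$ and $p\in T$, and give the zero function to the others. Category $(i,p,\pm)$ receives

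$$w=\frac{\sqrt2}{\Lambda_\Phi}\Big(ap_1u_i\pm2\epsilon\sum_{j=1}^n y(i,j,p)\,e_{i,j}\Big),\qquad b_1=-\frac a2\|p\|^2,\qquad b_s=ap_s\quad(s\geq2).$$

These values are admissible, since $\|w\|^2\leq2(a^2+4n\epsilon^2)/\Lambda_\Phi^2\leq\Lambda_w^2$ and $|b_s|\leq\beta$.

At $x=(i,j,t)$, the score of category $(i',p,\pm)$ is

$$\frac a2\big(\|t\|^2-\|t-p\|^2\big)+\begin{cases}\pm2\epsilon t_1\,y(i,j,p)&\text{if }i'=i,\\ -ap_1t_1&\text{if }i'\neq i.\end{cases}$$

Consequently, the score of $(i,t,y(x))$ exceeds:

- that of $(i,t,-y(x))$ by $4\epsilon t_1\geq2\epsilon$;
- that of $(i,p,\pm)$, for $p\neq t$, by at least $a\|t-p\|^2/2\geq2\epsilon$;
- that of $(i',p,\pm)$, for $i'\neq i$, by at least $a/4\geq2\epsilon$;
- zero by at least $ar/8\geq2\epsilon$.

The whole domain is therefore $\epsilon$-N-shattered with zero witnesses, which proves Theorem 1. ∎

### 3.4 Failure of the additive bound

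Lemma 10 in [6] states that, for every M-SVM,

$$\mathcal N^{(p)}(\epsilon,\Delta^*\mathcal H,m)\leq\Big(2\Big\lceil\frac\beta\epsilon\Big\rceil+1\Big)^Q\,\mathcal N^{(p)}(\epsilon/2,\Delta^*\bar{\mathcal H},m). \tag{4}$$

**Corollary 1** *Inequality (4) has a counterexample for every even $Q\geq44$.*

**Proof** Take $r=1$, $\Lambda_w=\Lambda_\Phi=\beta=1$ and $\epsilon=1/(8Q^2)$ in Theorem 1. Then $L=Q/2$ and $D=4Q^4$. For $m=LD$, the left-hand side of (4) is at least $2^{QD/2}$ by (2).

Without offsets, $\Delta^*h$ is positively homogeneous along each ray. Suppose that two functions have, at the outermost point of each ray, a common top category and the same value of $\lfloor2M/\epsilon\rfloor$. They are then at distance less than $\epsilon/2$. Since $0\leq M\leq1$, the covering number on the right of (4) is at most $(17Q^3)^D$. The remaining factor is $(16Q^2+1)^Q\leq2^D$. Finally, $2^{Q/2}>34Q^3$ for $Q\geq44$. ∎

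The proof of (4) in [6] combines a cover of $\Delta^*\bar{\mathcal H}$ with a cover of the offsets. This step fails because $\Delta^*(\bar h+b)$ is not a function of $\Delta^*\bar h$ and $b$: an offset can promote a score that $\Delta^*$ has discarded.

## 4 Eliminating the Offsets

In this section, we replace a machine with offsets by a short list of machines without offsets. The list will preserve the following relation.

### 4.1 Definitions

Let $A$ be a nonempty subset of $[Q]$.

**Definition 4 (Domination)** *Let $f$ and $f'$ be tuples of real-valued functions indexed by $A$. We say that $f$ dominates $f'$ by $g$ at $(x,k)$ if*

$$f_k(x)\geq\max_{l\in A}f'_l(x)+g.$$

**Definition 5 (Reduction)** *Let $\mathcal G$ and $\mathcal F$ be classes of real-valued functions. A $(g,g')$-reduction of $\mathcal G$ to $\mathcal F$, of length $L$ and with $C$ colors, consists of maps $T_1,\dots,T_L:\mathcal G^A\to\mathcal F^A$ and a coloring $\chi:\mathcal G^A\to[C]$ with the following property. If $\chi(f)=\chi(f')$ and $f$ dominates $f'$ by $g$ at $(x,k)$, then for some $j$, $T_jf$ dominates $T_jf'$ by $g'$ at $(x,k)$.*

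Reductions can be composed. One composes the maps, and colors $f$ by its first color together with the second colors of all the $T_jf$. The result has length $L_1L_2$ and $C_1C_2^{L_1}$ colors.

### 4.2 Replacing a subtraction by a multiplication

**Lemma 2** *Let $0<\eta\leq B\leq U$. There is a family of at most $K\sqrt{B/\eta}\,\ln(eU/B)$ functions $\lambda:\mathbb R\to(0,1]$ with the following property. For all $\delta\geq\eta$, $c\in[0,B]$ and $u\in[c+\delta,U]$, one of these functions satisfies, for all real $u'$ and $c'$,*

$$u-c\geq u'-c'+\delta\quad\Longrightarrow\quad\lambda(c)\,u\geq\lambda(c')\,u'+\frac\delta6. \tag{5}$$

**Proof** For $S=2^j\eta$ with $0\leq j\leq\lceil\log_2(U/\eta)\rceil$, let $B_S=\min(B,S)$ and $V_S=SB_S/4$. Cut $[-B_S/2,B_S]$ into $\lceil3\sqrt{B_S/\eta}\rceil$ equal intervals. For the midpoint $a$ of each interval, include in the family the function

$$\lambda(c)=\exp\Big(-\frac{(c-a)^2}{2V_S}\Big).$$

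The family has at most $4\sum_S\sqrt{B_S/\eta}$ members. The terms with $S\leq B$ form a geometric series, and there are at most $2+\log_2(U/B)$ others. This gives the stated size.

Given $\delta$, $c$ and $u$, choose $S$ with $S/2<u\leq S$, and write $V=V_S$. Then $0\leq c\leq B_S$ and $0<V/u<B_S/2$, so $c-V/u\in[-B_S/2,B_S]$. Hence some midpoint $a$ satisfies

$$c-a=\frac Vu+\xi,\qquad|\xi|\leq\frac{\sqrt{\eta B_S}}4\leq\frac{B_S}4.$$

In particular $|c-a|\leq3B_S/4$, and so $\lambda(c)\geq e^{-9/8}$. As $u\geq\delta$, this proves (5) when $u'\leq0$.

Suppose now that $u'>0$, and put $z=c'-c$. From $u'\leq u+z-\delta$ we get $\ln u'\leq\ln u+(z-\delta)/u$. On the other hand,

$$\ln\lambda(c')=\ln\lambda(c)-\frac zu-\frac{\xi z}V-\frac{z^2}{2V}.$$

The terms $z/u$ cancel, which leaves

$$\ln\frac{\lambda(c')u'}{\lambda(c)u}\leq-\frac\delta u+\frac{\xi^2}{2V}\leq-\frac\delta u+\frac\eta{8S}\leq-\frac{7\delta}{8u}.$$

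Since $\delta/u\leq1$, concavity gives

$$\lambda(c)u-\lambda(c')u'\geq\lambda(c)\,u\,\big(1-e^{-7\delta/(8u)}\big)\geq e^{-9/8}\big(1-e^{-7/8}\big)\,\delta>\frac\delta6.\qquad∎$$

The error $\xi$ in the choice of the center enters only through its square. This is the origin of the square root in our bounds.

### 4.3 Eliminating one feature

Lemma 2 requires $u\geq c+\delta$, whereas scores may have any sign. We obtain this condition by measuring all the scores relative to the category with the largest offset.

**Lemma 3** *Let $\mathcal F$ be a nonempty, symmetric and convex class of functions bounded by $W$. Let $|\varphi|\leq1$ and $0<g\leq2\beta$. There is a $(g,g/24)$-reduction of $\mathcal F+[-\beta,\beta]\varphi$ to $\mathcal F$ with*

$$L\leq K\sqrt{\frac\beta g}\,\ln\frac{e(W+\beta)}g,\qquad C\leq\Big(2+\frac{8\beta}g\Big)^2.$$

**Proof** For each tuple $f$, fix a decomposition $f_k=w_k+b_k\varphi$ with $w_k\in\mathcal F$ and $|b_k|\leq\beta$. Fix also indices $p$ and $q$ at which $b_k$ is respectively largest and smallest. Set

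$$\chi(f)=\big(\lfloor4b_p/g\rfloor,\lfloor4b_q/g\rfloor\big).$$

Apply Lemma 2 with $\eta=g/2$, $B=2\beta$ and $U=\max(B,8W\beta/g)$. The maps of the reduction send $f$ to the three tuples $(w_k)_k$, $(w_p,\dots,w_p)$ and $(w_q,\dots,w_q)$ and, for each $\lambda$ in the family, to

$$\Big(\lambda(b_p-b_k)\,\frac{w_k-w_p}2\Big)_k\qquad\text{and}\qquad\Big(\lambda(b_k-b_q)\,\frac{w_k-w_q}2\Big)_k. \tag{6}$$

All these tuples belong to $\mathcal F^A$, by symmetry and convexity. The bounds on $L$ and $C$ follow.

Suppose that $\chi(f)=\chi(f')$ and that $f$ dominates $f'$ by $g$ at $(x,k)$. Primes refer to $f'$, and all functions are evaluated at $x$. If $|\varphi|\leq g/(4\beta)$, then $(w_l)_l$ dominates $(w'_l)_l$ by $g/2$. Changing the signs of $\varphi$ and of all the coefficients exchanges the roles of $p$ and $q$, so it remains to treat $\varphi>g/(4\beta)$.

If $w_p\geq w'_{p'}+g/4$, the constant tuples give the required domination. Otherwise $f_p<f'_{p'}+g/2$, because $|b_p-b'_{p'}|<g/4$. Therefore

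$$f_k-f_p\geq f'_l-f'_{p'}+\frac g2\qquad\text{for all }l\in A. \tag{7}$$

Put

$$u=\frac{w_k-w_p}\varphi,\quad c=b_p-b_k,\quad u'_l=\frac{w'_l-w'_{p'}}\varphi,\quad c'_l=b'_{p'}-b'_l,\quad\delta=\frac g{2\varphi}.$$

After division by $\varphi$, (7) reads $u-c\geq u'_l-c'_l+\delta$. The choice $l=p'$ gives $u\geq c+\delta$. We also have $\delta\geq\eta$, $0\leq c\leq B$ and $u\leq U$. Lemma 2 thus provides a single $\lambda$ such that $\lambda(c)u\geq\lambda(c'_l)u'_l+\delta/6$ for all $l$. Multiplying by $\varphi/2$ shows that the first map in (6) gives a domination by $g/24$ at $(x,k)$. ∎

### 4.4 Eliminating all the features

For $0<\epsilon\leq\beta$, set

$$P=\min\Big(Q,\Big(\frac\beta\epsilon\Big)^{r/2}\Big),\qquad\rho=\frac{e(\Lambda+\beta)}\epsilon,\qquad\mathcal G_j=2\mathcal H_0+\sum_{s\leq j}[-\beta,\beta]\varphi_s. \tag{8}$$

**Lemma 4** *There is a $(2\epsilon,2\epsilon/24^r)$-reduction of $\mathcal G_r$ to $\mathcal G_0=2\mathcal H_0$ with $L\leq KP\ln^r\rho$ and $\ln C\leq KL\ln\rho$.*

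**Proof** Each class $\mathcal G_j$ is symmetric, convex and bounded by $2\Lambda+r\beta$. Composing $r$ reductions from Lemma 3 gives $L\leq K(\beta/\epsilon)^{r/2}\ln^r\rho$ and $\ln C\leq KL\ln\rho$.

If $P=Q$, we use instead the usual decomposition into components. Write $f_k=w_k+\sum_sb_{k,s}\varphi_s$, color $f$ by all the integers $\lfloor rb_{k,s}/\epsilon\rfloor$, and set $T_kf=(w_k,\dots,w_k)$ for $k\in A$. For two tuples of the same color, $f_k(x)\geq f'_k(x)+2\epsilon$ implies $w_k(x)\geq w'_k(x)+\epsilon$. Here $L=|A|\leq Q$ and $\ln C\leq KL\ln\rho$. ∎

## 5 Relating the Dimensions of the Two Models

It remains to bound, in terms of the dimension of $\Delta\bar{\mathcal H}$, the number of colors needed to rule out dominations between tuples without offsets.

### 5.1 Coloring partial functions

Consider a class of partially defined functions from a finite set into $\{0,1\}$. It *shatters* a subset if every total assignment on that subset is the restriction of one of its members. Two functions *conflict* if they are both defined at some point and differ there. The next lemma is the disambiguation argument of Alon, Hanneke, Holzman and Moran [2], and is close to Lemma 3.3 in [1]. We recall the proof because we need the ratio $N/d$ inside both logarithms.

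**Lemma 5** *Let $1\leq d\leq N$. Suppose that a class of partial functions on $N$ points shatters no set of more than $d$ points. Then it can be colored with at most $\exp(2d\ln^2(eN/d))$ colors so that no two functions of the same color conflict.*

**Proof** For a subclass $\mathcal P$, let $s(\mathcal P)$ be the number of sets it shatters, the empty set being counted when $\mathcal P$ is nonempty. Let $\mathcal P_{z,\omega}$ consist of the members of $\mathcal P$ equal to $\omega$ at $z$. Neither $\mathcal P_{z,0}$ nor $\mathcal P_{z,1}$ shatters a set containing $z$, and if both shatter $S$, then $\mathcal P$ shatters $S\cup\{z\}$. Hence $s(\mathcal P)\geq s(\mathcal P_{z,0})+s(\mathcal P_{z,1})$.

To color a function $\pi$, start with $\mathcal P$ equal to the whole class, and visit the points in a fixed order. At $z$, let $\omega$ minimize $s(\mathcal P_{z,\omega})$, with ties broken in favor of $0$. If $\pi(z)=\omega$, record $z$ and replace $\mathcal P$ by $\mathcal P_{z,\omega}$. The color of $\pi$ is the set of recorded points.

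Two functions of the same color produce the same sequence of subclasses and values $\omega$. At each point, either both equal $\omega$ or neither does, so they do not conflict. Each record at least halves $s(\mathcal P)$, which is initially at most $(eN/d)^d$ and remains positive. Thus at most $J=\lfloor d\log_2(eN/d)\rfloor$ points are recorded. Since $J\geq d$, there are at most $(eN/d)^J$ sets of size at most $J$. ∎

### 5.2 From domination to N-shattering

**Lemma 6** *Let $x_1,\dots,x_n$ be distinct points, let $k_1,\dots,k_n\in A$, and let $\eta>0$. Suppose that*

$$d=1+3\,\text{N}_0\text{-dim}(\Delta\bar{\mathcal H},\eta/4)\leq n.$$

*Then $(2\mathcal H_0)^A$ can be colored with at most*

$$\exp\Big(2d\ln^2\frac{en(1+4\Lambda/\eta)}d\Big)$$

*colors so that no tuple dominates a tuple of the same color by $2\eta$ at any $(x_i,k_i)$.*

**Proof** Associate with each tuple $f$ a partial function on the pairs $(i,\theta)$, where $\theta\in\eta\mathbb Z\cap[-2\Lambda,2\Lambda]$. Its value is $1$ if $f_{k_i}(x_i)\geq\theta+\eta$, it is $0$ if $\max_lf_l(x_i)\leq\theta$, and it is undefined otherwise.

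If $f$ dominates $f'$ by $2\eta$ at $(x_i,k_i)$, their partial functions conflict at $(i,\theta)$, where $\theta$ is the least multiple of $\eta$ that is at least $\max_lf'_l(x_i)$. By Lemma 5, it suffices to show that a shattered set has at most $d$ elements.

Consider a nonempty shattered set. It contains at most one pair for each $i$, because for $\theta<\theta'$ no function equals $0$ at $(i,\theta)$ and $1$ at $(i,\theta')$. Write it as $\{(i,\theta_i):i\in I\}$, and let $I_k=\{i\in I:k_i=k\}$. For $S\subset I_k$, take a tuple whose partial function is $1$ on $S$ and $0$ on $I\setminus S$. Its $k$-th component $f^{k,S}\in2\mathcal H_0$ satisfies

$$f^{k,S}(x_i)\geq\theta_i+\eta\quad(i\in S),\qquad f^{k,S}(x_i)\leq\theta_i\quad(i\in I\setminus S). \tag{9}$$

Keep the $\lfloor Q/2\rfloor$ largest sets $I_k$, or all of them if there are fewer. Together they contain at least $|I|/3$ indices. Allocate two categories to each kept set. Given arbitrary subsets $S_k\subset I_k$, assign to these two categories the functions $f^{k,S_k}/2$ and $f^{k,I_k\setminus S_k}/2$. Assign a function of the form $f^{k,\emptyset}/2$ to any remaining category.

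The resulting machine belongs to $\mathcal H_0^Q\subset\bar{\mathcal H}$. By (9), at every kept point the prescribed category leads all the others by at least $\eta/2$. The kept points are thus $(\eta/4)$-N-shattered with zero witnesses, and $|I|\leq d$. ∎

### 5.3 Main theorem

**Theorem 2** *Let $\bar{\mathcal H}$ and $\mathcal H$ be any models as in Definition 3, and let $0<\epsilon\leq\beta$. With $\rho=e(\Lambda+\beta)/\epsilon$,*

$$\text{N-dim}(\Delta\mathcal H,\epsilon)\leq K\min\Big(Q,\Big(\frac\beta\epsilon\Big)^{r/2}\Big)\,\ln^{r+2}(\rho)\,\Big(1+\text{N}_0\text{-dim}\Big(\Delta\bar{\mathcal H},\frac\epsilon{4\cdot24^r}\Big)\Big),$$

*where $K$ depends only on $r$. In particular, every M-SVM satisfies*

$$\text{N-dim}(\Delta\mathcal H,\epsilon)\leq K\min\Big(Q,\sqrt{\beta/\epsilon}\Big)\,\ln^3(\rho)\,\Big(1+\text{N-dim}(\Delta\bar{\mathcal H},\epsilon/96)\Big).$$

**Proof** Let $\eta=\epsilon/24^r$, and define $d$ as in Lemma 6. We may assume that $d$ is finite. Suppose that $m\geq1$ points are $\epsilon$-N-shattered by $\Delta\mathcal H$. Lemma 1 provides a set $A$ and $n\geq m/4$ points. If $n<d$ there is nothing to prove, so assume $n\geq d$.

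For each $y\in\{-1,1\}^n$, choose $h^y$ satisfying (1) on these points. By subtracting $\bar h^y_1$ from all its components, we may assume $h^y\in\mathcal G_r^Q$.

Color each $f\in\mathcal G_r^A$ by its color in the reduction of Lemma 4, together with the colors that Lemma 6 gives to $T_1f,\dots,T_Lf$. Then no tuple dominates a tuple of the same color by $2\epsilon$ at any $(x_i,k_i)$. Do the same for the complement of $A$ and the pairs $(x_i,l_i)$.

If $y\neq y'$, apply (3) at a coordinate where they differ. One of its two terms is at least $2\epsilon$. Hence the restrictions of $h^y$ and $h^{y'}$ have different colors, either on $A$ or on its complement. Counting the pairs of colors gives

$$n\ln2\leq KP\ln^r(\rho)\Big(\ln\rho+d\ln^2\frac{en(1+4\Lambda/\eta)}d\Big).$$

With $\nu=n/d\geq1$, this implies

$$\nu\leq KP\ln^r(\rho)\,\ln^2(\rho\nu). \tag{10}$$

Since $\ln^2(\rho\nu)\leq K\sqrt{\rho\nu}$ and $P\leq\rho^{r/2}$, (10) first yields $\ln\nu\leq K\ln\rho$. Substituting this back into (10) gives $\nu\leq KP\ln^{r+2}\rho$. Finally, $m\leq4d\nu$. ∎

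### 5.4 Covering numbers

Theorem 2 provides a valid replacement for (4), for the covering numbers that appear in the guaranteed risk of [6].

**Corollary 2** *Let $0<\gamma\leq\min(1,24\beta)$, and define $P$ and $\rho$ by (8) with $\epsilon=\gamma/24$. Then*

$$\ln\mathcal N^{(p)}\Big(\frac\gamma4,\Delta^*_\gamma\mathcal H,2m\Big)\leq KP\ln^{r+2}(\rho)\,\ln^2(mQ)\,\Big(1+\ln\mathcal N^{(p)}\Big(\frac\gamma{96\cdot24^r},\Delta^*\bar{\mathcal H},2m\Big)\Big).$$

**Proof** Restrict both models to a sample of $2m$ points, and let $d=\text{N-dim}(\Delta_\gamma\mathcal H,\gamma/24)\leq2m$. For $d\geq1$, Theorem 4 in [6] bounds the covering number on the left by

$$2\big(288\,mQ^2(Q-1)\big)^{\lceil d\log_2(23emQ(Q-1)/d)\rceil}.$$

For $d=0$, that number equals $1$, by Lemmas 4 to 6 in [6]. None of these results uses (4).

A set that is $\epsilon$-N-shattered by $\Delta_\gamma\mathcal H$ has witnesses $|v_i|\leq\gamma-\epsilon$, so it is also $\epsilon$-N-shattered by $\Delta\mathcal H$. Theorem 2 therefore bounds $d$, and (2) completes the proof. ∎

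## 6 Normalized Kernels

Theorem 1 places several points on each ray of the feature space. This cannot happen when $\kappa(x,x)=1$ for all $x$, so one may ask whether normalization restores an additive cost. It does not.

**Theorem 3** *Let $r=1$, $\varphi_1=1$ and $\Lambda_w=\Lambda_\Phi=\beta=1$. Let $3\leq Q\leq(32\epsilon)^{-1/2}$ and $n=\lfloor1/(16\epsilon^2)\rfloor$. There is a normalized kernel such that, for every $\alpha\in(0,1]$,*

$$\text{N}_0\text{-dim}(\Delta\mathcal H,\epsilon)\geq\Big\lfloor\frac Q2\Big\rfloor n,\qquad\text{N-dim}(\Delta\bar{\mathcal H},\alpha\epsilon)\leq40\Big(\frac Q{\alpha^2}\Big)^{1/5}n.$$

For a fixed ratio of scales $\alpha$, the gap is at least of order $Q^{4/5}$, which can be as large as $\epsilon^{-2/5}$.

**Proof** Let $\mathcal X=[n]\times[1/2,3/4]$ and $\Phi(j,t)=tu+\sqrt{1-t^2}\,e_j$, where $u,e_1,\dots,e_n$ are orthonormal. The domain consists of $n$ arcs.

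*With offsets.* Choose $\lfloor Q/2\rfloor$ values $p\in[1/2,3/4]$ at mutual distance at least $\sqrt{8\epsilon}$. Given signs $y(j,p)$, assign to category $(p,\pm)$ the offset $-p^2/4$ and the vector

$$\frac p2\,u\pm2\epsilon\sum_jy(j,p)\,e_j,$$

whose norm is less than $1$. If $Q$ is odd, the last category receives the zero function. The score of $(p,\pm)$ at $(j,t)$ is

$$\frac{t^2-(t-p)^2}4\pm2\epsilon\,y(j,p)\sqrt{1-t^2}.$$

At $(j,p)$, category $(p,y(j,p))$ leads its partner by $4\epsilon\sqrt{1-p^2}\geq2\epsilon$. It leads the other pairs by at least $8\epsilon/4$, and the zero function by at least $1/16\geq2\epsilon$. This proves the first inequality.

*Without offsets.* Let $\epsilon'=\alpha\epsilon$, and suppose that $m\geq1$ points are $\epsilon'$-N-shattered by $\Delta\bar{\mathcal H}$. Apply Lemma 1, and let $m_j$ be the number of retained points on arc $j$. Parametrize each arc by $z=\sqrt{1-t^2}/t$, which ranges over an interval of length less than $1$. Choose $y$ so that it alternates along the retained points of each arc, starting with $-1$.

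Let $h$ and $h'$ realize $y$ and $-y$. After subtracting from each machine its first component, their weight vectors $w_k$ and $w'_k$ have norm at most $2$. By (3), the function

$$E=\max_{k\in A}h_k+\max_{l\notin A}h'_l-\max_{l\notin A}h_l-\max_{k\in A}h'_k$$

satisfies $y_iE(x_i)\geq4\epsilon'$ at the retained points. The same holds for $E/t$, since $t\leq1$.

On arc $j$, we have $h_k/t=\langle w_k,u\rangle+\langle w_k,e_j\rangle z$. Hence $E/t=F-F_1-F_2$, where $F$, $F_1$ and $F_2$ are convex and piecewise affine in $z$. The slopes of $F_1$ are among the numbers $\langle w_l,e_j\rangle$ with $l\notin A$. Those of $F_2$ are among the numbers $\langle w'_k,e_j\rangle$ with $k\in A$.

The arc carries $q_j\geq(m_j-2)/2$ triples of consecutive retained points with signs $(-1,1,-1)$. These triples span intervals with disjoint interiors. Suppose that $q_j\geq1$. Across a triple of span $\ell$, the slope of the chords of $E/t$ decreases by at least $32\epsilon'/\ell$. Since $F$ is convex, the slope of $F_1$ or of $F_2$ increases there by at least $16\epsilon'/\ell$.

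At least half of the triples have $\ell\leq2/q_j$. So for one of $F_1$ and $F_2$, there are $\mu\geq q_j/4$ intervals on each of which the slope increases by at least $8q_j\epsilon'$. This function has $\mu+1$ slopes at mutual distance at least $8q_j\epsilon'$. They belong to distinct categories, and the sum of their squares is at least

$$(8q_j\epsilon')^2\,\frac{\mu(\mu+1)(\mu+2)}{12}\geq\frac{q_j^5\,\epsilon'^2}{12}.$$

Summing over the arcs gives

$$\frac{\epsilon'^2}{12}\sum_jq_j^5\leq\sum_{l\notin A}\|w_l\|^2+\sum_{k\in A}\|w'_k\|^2\leq4Q.$$

By Hölder's inequality and $\epsilon^{-2}\leq17n$,

$$m\leq4\sum_j(2q_j+2)\leq8n+8n^{4/5}\Big(\frac{48Q}{\epsilon'^2}\Big)^{1/5}\leq40\Big(\frac Q{\alpha^2}\Big)^{1/5}n.\qquad∎$$

## 7 Consequences for Guaranteed Risks

### 7.1 Sample complexity

The gap of Theorem 1 affects every learning algorithm. Take the uniform distribution on its domain, with labels given by a uniformly random $y$. Each of these problems is separated with margin $\epsilon$ by $\mathcal H$. With at most $LD/2$ examples, at least half of the labels are unseen, so every algorithm has average risk at least $1/4$.

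In contrast, a problem on the same domain that $\bar{\mathcal H}$ separates with any positive margin has a constant label on each ray. Let $\pi_1,\dots,\pi_D$ be the probabilities of the rays. Memorizing the observed labels gives an expected risk of at most $\sum_j\pi_j(1-\pi_j)^m\leq D/(em)$.

### 7.2 Unconstrained offsets

In practice the offsets are not bounded in advance. Let $r=1$ and $\varphi_1=1$. A category whose offset is at least $2(\Lambda+\gamma)$ below the largest offset is everywhere at least $2\gamma$ below the top score. Raising its offset to exactly that level leaves $\Delta_\gamma h$ unchanged. After a common translation, one may therefore take $\beta=\Lambda+\gamma$. For $\gamma\leq\Lambda$, the price of unconstrained offsets is thus

$$\min\Big(Q,\sqrt{\Lambda_w\Lambda_\Phi/\gamma}\Big),$$

up to logarithms.

### 7.3 Relation to earlier bounds

The radius-margin guarantee of [6] can be recovered without (4). For a fixed vector of offsets $b$, the proof of Theorem 5 in [6] applies to $\bar{\mathcal H}+b$, because the differences $b_k-b_l$ are absorbed by the witnesses. One can then take a union over a grid of vectors $b$. The failure of (4) matters when the capacity of $\bar{\mathcal H}$ is estimated from the kernel or from the data. Theorem 2 gives the factor needed to transfer such an estimate to $\mathcal H$.

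The exponent $r/2$ is that of the entropy of convex functions of $r$ variables, found by Dudley and Bronshtein [3, 5]. Their setting corresponds to a class $\mathcal H_0$ of constants, with the coordinates as features. Theorem 2 shows that the same exponent governs the addition of $r$ features to an arbitrary bounded, symmetric and convex class.

## 8 Conclusions and Future Work

For $32r\epsilon\leq\beta\leq\Lambda$, the largest factor by which $r$ parametric terms can increase the margin Natarajan dimension of an M-SVM is $\min(Q,(\beta/\epsilon)^{r/2})$, up to logarithms and a constant change of scale. For ordinary offsets, this square root law replaces the additive estimate (4).

Two questions remain open. We have not determined how much of the factor $\ln^{r+2}\rho$ in Theorem 2 is necessary. For normalized kernels, Theorems 2 and 3 place the exponent of $1/\epsilon$ between $2/5$ and $1/2$, and we do not know whether a polynomial gap occurs for the Gaussian kernel.
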